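# An order of play that makes best responses converge in routing games over parallel links

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study best-response dynamics when finitely many players split fixed demands over parallel links. The latency functions are common to all players, continuously differentiable, convex and strictly increasing. We construct an explicit order of play under which exact best responses converge to the Nash equilibrium from every initial profile, for any numbers of players and links. The order is aperiodic and depends only on the number of players and the ranking of their demands. If the latencies are twice continuously differentiable with positive first derivative, a periodic order converges geometrically; its period depends on the game and is exponential in the number of players. We also deduce that players who move in random order, knowing nothing of each other's demands, reach any neighbourhood of the equilibrium in finite expected time. In contrast, the equilibrium can be unstable for the round-robin order on three M/M/1 links, which disproves a conjecture of Brun, Prabhu and Seregina.

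**Keywords:** best-response dynamics, routing games, Nash equilibrium, weak acyclicity, alternating methods

## 1. INTRODUCTION

Routing over parallel links is a basic model of competition for network resources, and it also describes load balancing by independent dispatchers. Each player controls a nonnegligible amount of traffic and divides it so as to minimize its own delay. Orda, Rom and Shimkin [10] proved in 1993 that this game has a unique Nash equilibrium. They also raised the question of whether players who optimize one at a time will find it. The answer decides whether the equilibrium can be reached without any player knowing more than the loads on the links.

Convergence has been established in special cases. Two players on two links are treated in [10]. Altman *et al.* [1] allow any number of players on two links with linear latencies, and Mertzios [8] allows two players with general latencies. Grosu and Chronopoulos [5] base a load-balancing algorithm for M/M/1 servers on round-robin best responses, and support its convergence for many users by experiments. Brun, Prabhu and Seregina [3] derive convergence from a bound on the joint spectral radius of the Jacobian matrices of a round. They establish this bound for two players and for linear latencies, and conjecture it in general.

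Recent work concerns continuous time. Ghosh [4] proves convergence of continuous best-response dynamics on parallel links for two users, for two links, and for several families of delay functions. He also constructs periodic orbits when the delays are user-specific. Harks [6] characterizes the latencies that make all splittable congestion games monotone. This condition can fail even on two parallel links, although interior rest points of regularized Frank–Wolfe dynamics remain locally stable there. Other procedures for computing the equilibrium, such as those of Bhaskar and Lolakapuri [2], are centralized searches. To our knowledge, for three or more players and general latencies, it was not known whether *any* sequence of best responses approaches the equilibrium.

**Contributions:** We show that such a sequence always exists and can be written down in advance. The results hold for any numbers of players and links, with latencies that are common to all players, continuously differentiable, convex and strictly increasing.

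- One order of play, determined by the number $K$ of players and the ranking of their demands, converges in every such game from every initial profile (Theorem 1).
- If the latencies are $C^2$ with positive first derivative, a periodic order converges geometrically (Theorem 2). Its period is $(2m)^{K-1}$, where $m$ is polynomial in $K$, in a condition number of the game, and in the logarithm of the number of links.
- Under a random order, which needs no ranking, every neighbourhood of the equilibrium is reached in finite expected time (Corollary 2).

We complement these results by showing that the round-robin order can make the equilibrium unstable on three M/M/1 links (Theorem 3). Hence the conjecture of [3] is false, although the convergence it was meant to deliver does hold in a different order.

The order is recursive. To bring a group of players to equilibrium, we freeze one of its two smallest members and bring the rest to equilibrium. We then exchange the roles of these two members, and repeat. This is a form of the Schwarz alternating method [7]. Its usual proofs rely on an energy or an order-preserving iteration, and we use neither. We show instead that the error of the smallest moving player, measured in a suitable norm, is controlled by the two preceding errors.

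Theorem 1 is a counterpart for splittable flows of Milchtaich's theorem [9] that unweighted singleton congestion games with player-specific costs are weakly acyclic under best responses. The passage from weak acyclicity to random play is standard; see Young [11].

Section 2 defines the game and the dynamics. Section 3 analyses the alternating method. Section 4 states the main results and proves convergence. The appendices contain the rate estimate and the unstable example.

## 2. PROBLEM STATEMENT

### 2.1 Notations

We write $\|\cdot\|$ for the 1-norm and $t^+=\max(t,0)$. For a vector $v$ indexed by the links, let $v(A)=\sum_{j\in A}v_j$ and $\operatorname{osc}v=\max_jv_j-\min_jv_j$. Inequalities between vectors are componentwise. If the entries of $v$ sum to zero, then $v(A)\le\|v\|/2$ for every $A$, with equality for $A=\{j:v_j>0\}$.

### 2.2 Non-cooperative routing game

There are $S$ links and a set $\mathcal C=\{1,\dots,K\}$ of players. The players are numbered so that their demands satisfy
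$$\lambda_1\ge\lambda_2\ge\dots\ge\lambda_K>0 .$$
We call $u$ *larger* than $v$ if $u<v$. Link $j$ has capacity $r_j\in(0,\infty]$, and we assume $\Lambda:=\sum_u\lambda_u<\sum_jr_j$.

A strategy of player $u$ is a vector $x_u\in\mathbb R_+^S$ whose entries sum to $\lambda_u$. The player *uses* link $j$ if $x_{uj}>0$. The load of link $j$ is $y_j=\sum_ux_{uj}$, and $\mathcal X$ is the set of profiles with $y_j<r_j$ for all $j$. Player $u$ minimizes $\sum_jx_{uj}\ell_j(y_j)$. The following assumption is in force throughout.

**Assumption 1.** *Each $\ell_j:[0,r_j)\to[0,\infty)$ is continuously differentiable, convex and strictly increasing. If $r_j<\infty$, then $\ell_j(y)\to\infty$ as $y\to r_j$.*

In particular $\ell_j'(y)>0$ for $y>0$. The assumption covers the latencies $\pi_j\phi(y/r_j)$ of [3], M/M/1 delays, and nonconstant polynomials with nonnegative coefficients. For rates of convergence only, we use a second assumption.

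**Assumption 2.** *Each $\ell_j$ is twice continuously differentiable and $\ell_j'(0)>0$.*

### 2.3 Nash equilibrium

Define the marginal costs
$$g_{uj}=\ell_j(y_j)+x_{uj}\ell_j'(y_j),\qquad \mu_u=\min_jg_{uj}.$$
The cost of a player is strictly convex in its own strategy and blows up at finite capacities, so its best response exists and is unique. We say that $u$ is *satisfied* at $x$ if $x_u$ is this best response. Equivalently, $g_{uj}=\mu_u$ on every link that $u$ uses. A satisfied player therefore obeys
$$x_{uj}\,\ell_j'(y_j)=\big(\mu_u-\ell_j(y_j)\big)^+\quad\text{for all }j. \tag{1}$$
A Nash equilibrium is a profile at which all players are satisfied. There is exactly one [10] (see also Lemma 3), and we denote it by $x^{\rm NE}$.

### 2.4 Best-response dynamics

An *order of play* is an infinite sequence of players. At each step, the designated player replaces its strategy by its exact best response and the others do not move. A finite word $W$ over $\mathcal C$, played from left to right, defines a map $\mathcal X\to\mathcal X$ that we also denote by $W$. The round-robin order repeats the word $1\,2\cdots K$.

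## 3. THE ALTERNATING APPROACH

We first study an idealized process in which an entire group of players reaches equilibrium in one step. Section 4 implements these steps by individual best responses. Quantities attached to profiles $x'$ and $x^*$ carry the same prime or star.

### 3.1 Properties of best responses

The first two lemmas are the comparison arguments of [10], in the form that we need.

**Lemma 1.** *If $u$ is larger than $v$ and both are satisfied at $x$, then $\mu_u\ge\mu_v$ and $x_u\ge x_v$.*

*Proof.* If $\mu_v>\mu_u$, then (1) gives $x_v\ge x_u$, strictly on the links used by $v$. This contradicts $\lambda_u\ge\lambda_v$. Hence $\mu_u\ge\mu_v$, and (1) gives $x_u\ge x_v$. □

**Lemma 2.** *Let $u$ be satisfied at both $x$ and $x'$.*

*(a) If $y_j\ge y_j'$ and $x_{uj}>x'_{uj}$ for some $j$, then $\mu_u>\mu_u'$.*

*(b) If $\{j:y_j>y_j'\}\subseteq A\subseteq\{j:y_j\ge y_j'\}$, then $x_u(A)\le x_u'(A)$.*

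*Proof.* In (a) we have $\mu_u=g_{uj}>g'_{uj}\ge\mu'_u$. If (b) failed, there would be $j\in A$ with $x_{uj}>x'_{uj}$ and $k\notin A$ with $x_{uk}<x'_{uk}$. Part (a) would then give both $\mu_u>\mu_u'$ and $\mu_u'>\mu_u$. □

Fix numbers $\bar y_j\in(0,r_j)$ with $\sum_j\bar y_j\ge\Lambda$, and set
$$M=\max_j\big(\ell_j(\bar y_j)+\Lambda\ell_j'(\bar y_j)\big),\qquad I_j=\{y:\ell_j(y)\le M\}.$$
The set $\mathcal X_0=\{x\in\mathcal X:y_j\in I_j\text{ for all }j\}$ is compact and convex.

**Lemma 3.** *(a) Best responses map $\mathcal X_0$ into itself. Every trajectory lies in $\mathcal X_0$ once each player has moved.*

*(b) For every $G\subseteq\mathcal C$ and $x\in\mathcal X_0$, there is a unique profile $E_Gx$ that agrees with $x$ outside $G$ and at which all members of $G$ are satisfied. The map $E_G$ is continuous from $\mathcal X_0$ to $\mathcal X_0$.*

*Proof.* (a) In every profile some link has $y_j\le\bar y_j$, so $\mu_u\le M$ for all $u$. After a best response, the links used by the mover thus have latency at most $M$, and the other loads have not increased. This proves invariance. Now suppose that all players have moved. An empty link has latency at most $M$. A loaded link had latency at most $M$ after the last move that put flow on it, and its load has not increased since.

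(b) Let $x$ and $x'$ agree outside $G$, with all members of $G$ satisfied at both. Summing Lemma 2(b) over $G$ with $A=\{y>y'\}$ shows that $A$ is empty. Hence $y=y'$, Lemma 2(b) applies to every set $A$, and $x=x'$.

Being satisfied is a closed condition on the compact set $\mathcal X_0$. Uniqueness therefore makes each best-response map continuous on $\mathcal X_0$. Compose these maps, one for each member of $G$, and apply Brouwer's theorem on the profiles of $\mathcal X_0$ that agree with $x$ outside $G$. A fixed point satisfies all members of $G$, which proves existence. Continuity of $E_G$ follows again from uniqueness and compactness. □

Under Assumption 2, put
$$\kappa=\frac{\max_j\max_{I_j}(\ell_j'+\Lambda\ell_j'')}{\min_j\min_{I_j}\ell_j'}\ge1,\qquad B=1+K\kappa .$$
The next lemma contains the two-player contraction that underlies the results of [8] and [3].

**Lemma 4.** *Let $u$ be satisfied at $x,x'\in\mathcal X_0$, and let $z=y-x_u$ and $z'=y'-x_u'$. If $x_u\ne x_u'$, then $\|x_u-x_u'\|<\|z-z'\|$. Under Assumption 2,*
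$$\|x_u-x_u'\|\le\kappa\|y-y'\|,\qquad \|x_u-x_u'\|\le\frac{\kappa}{\kappa+1}\|z-z'\| .$$
*Moreover, under Assumption 2, for every $G\subseteq\mathcal C$ and all $x,x'\in\mathcal X_0$,*
$$\|E_Gx-E_Gx'\|\le B\sum_{v\notin G}\|x_v-x_v'\|. \tag{2}$$

*Proof.* By symmetry, assume $\mu_u\le\mu_u'$. Let $J=\{j:x_{uj}>x'_{uj}\}$. For $j\in J$, Lemma 2(a) gives $y_j<y_j'$, and
$$z_j'-z_j=(x_{uj}-x'_{uj})+(y_j'-y_j).$$
Also $g_{uj}=\mu_u\le\mu_u'\le g'_{uj}$, that is,
$$(x_{uj}-x'_{uj})\,\ell_j'(y_j)\le\ell_j(y_j')-\ell_j(y_j)+x'_{uj}\big(\ell_j'(y_j')-\ell_j'(y_j)\big).$$
Under Assumption 2 this gives $x_{uj}-x'_{uj}\le\kappa(y'_j-y_j)$. Summing over $J$ proves the three bounds on $\|x_u-x'_u\|$.

For (2), let $y,y'$ be the loads of $E_Gx,E_Gx'$. Lemma 2(b) with $A=\{y>y'\}$ gives $\|y-y'\|\le\sum_{v\notin G}\|x_v-x'_v\|$. The strategies of each member of $G$ differ by at most $\kappa\|y-y'\|$. □

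### 3.2 Alternating between the two smallest players

Fix a group $H$ with $|H|\ge2$, and let $a<b$ be its two smallest players. An *alternating sequence* is a sequence in $\mathcal X_0$ such that
$$x^t=E_{H\setminus\{f_t\}}\,x^{t-1},\qquad f_t=b\text{ for odd }t,\quad f_t=a\text{ for even }t .$$
We call $f_t$ the *frozen* player and write $s_t$ for the other member of $\{a,b\}$. Players outside $H$ never move, so $x^*=E_Hx^t$ does not depend on $t$.

We measure deviations from $x^*$ using the slopes at $x^*$. Set
$$\sigma_j=\ell_j'(y_j^*),\qquad p_{uj}=\sigma_j(x_{uj}-x^*_{uj}),\qquad \eta_j=\sigma_j(y_j-y_j^*)=\sum_{u\in H}p_{uj}.$$
Since $x_u-x_u^*$ sums to zero, $\min_jp_{uj}\le0\le\max_jp_{uj}$. If $x_u\ne x_u^*$, the minimum is negative, because $\sigma_j>0$ whenever $y_j^*>0$. Define
$$V_t=\begin{cases}\operatorname{osc}p^{\,t}_{s_t}&\text{if }|H|\ge3,\\[2pt] \|x^t_{s_t}-x^*_{s_t}\|&\text{if }|H|=2.\end{cases}$$
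In both cases, $V_t=0$ if and only if $x^t_{s_t}=x^*_{s_t}$. Our key estimate is the following.

**Proposition 1.** *If $V_t>0$, then $V_t<\max(V_{t-1},V_{t-2})$. Under Assumption 2,*
$$V_t\le(1-1/B)\max(V_{t-1},V_{t-2}).$$

The proof uses the fact that, on suitable links, larger players react more strongly to a change of load. Let $x$ agree with $x^*$ outside $H$. For $u\in H$ satisfied at $x$, put
$$\delta_u=\mu_u-\mu_u^*,\qquad h_{uj}=p_{uj}-\delta_u,$$
$$e_{uj}=\ell_j(y_j)-\ell_j(y_j^*)+x_{uj}\big(\ell_j'(y_j)-\sigma_j\big).$$
The number $e_{uj}$ has the sign of $y_j-y_j^*$. Under Assumption 2, $|e_{uj}|\le\kappa|\eta_j|$.

**Lemma 5.** *Let $u,v\in H$ be satisfied at $x$, with $v$ larger than $u$ or equal to it.*

*(a) Suppose $x_{uj}>0$. Then $h_{uj}\le-e_{uj}$. If also $y_j\le y_j^*$, then $h_{vj}\ge h_{uj}$.*

*(b) Suppose $x^*_{uj}>0$. Then $h_{uj}\ge-e_{uj}$. If also $y_j\ge y_j^*$, then $h_{vj}\le h_{uj}$.*

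*Proof.* Write $\ell_j^*=\ell_j(y_j^*)$. Since $g_{uj}=\ell_j^*+\sigma_jx_{uj}+e_{uj}$, the optimality conditions give
$$\sigma_jx_{uj}=(\mu_u-\ell_j^*-e_{uj})^+,\qquad \sigma_jx^*_{uj}=(\mu_u^*-\ell_j^*)^+. \tag{3}$$
Consequently
$$h_{uj}=-e_{uj}-(\ell_j^*-\mu_u^*)^+\quad\text{if }x_{uj}>0,$$
$$h_{uj}=-\min(e_{uj},\,\mu_u-\ell_j^*)\quad\text{if }x^*_{uj}>0 .$$
By Lemma 1, whichever formula applies to $u$ applies to $v$ as well. The same lemma gives $\mu_v\ge\mu_u$, $\mu_v^*\ge\mu_u^*$ and $|e_{vj}|\ge|e_{uj}|$. All the claims follow. □

*Proof of Proposition 1.* For $|H|=2$, apply Lemma 4 to player $s_t$ at $x^t$ and $x^*$. Assume from now on that $|H|\ge3$ and $V:=V_t>0$.

Write $x=x^t$, $f=f_t$, $s=s_t$, and
$$R=H\setminus\{f,s\},\qquad G=R\cup\{s\},\qquad n=|G|\ge2 .$$
All members of $G$ are satisfied at $x$, and all members of $R$ are larger than both $f$ and $s$. Let $\alpha=\max_jp_{fj}\ge0$ and $\beta=-\min_jp_{fj}\ge0$. Player $f$ has not moved since time $t-1$, so $\alpha+\beta=V_{t-1}$.

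Choose links $i$ and $k$ with
$$x_{si}>x^*_{si},\qquad x_{sk}<x^*_{sk},\qquad V=p_{si}-p_{sk}=h_{si}-h_{sk}.$$
This is possible even if $\max_jp_{sj}=0$, since any link with $x_{si}>x^*_{si}$ then attains the maximum. By Lemma 2(a), we cannot have both $y_i\ge y_i^*$ and $y_k\le y_k^*$. Three cases remain.

**Case 1: $y_i\le y_i^*$ and $y_k\ge y_k^*$.** By Lemma 5, $p_{ui}-p_{uk}=h_{ui}-h_{uk}\ge V$ for every $u\in G$. Summing over $G$,
$$nV\le\eta_i-\eta_k-p_{fi}+p_{fk}\le V_{t-1}.$$
Hence $V\le V_{t-1}/2$, which proves both claims.

**Case 2: $y_i>y_i^*$ and $y_k>y_k^*$.** Here $\delta_s>0$ by Lemma 2(a). Lemma 5 gives $h_{si}\le0$, and then
$$V\le-h_{sk}\le e_{sk}. \tag{4}$$

The set $A=\{y<y^*\}$ is nonempty. By Lemma 2(b), $x_u(A)\ge x_u^*(A)$ for each $u\in G$. So there is $j\in A$ with $x_{fj}<x^*_{fj}$. By Lemma 1, every $u\in R$ uses $j$ at $x^*$, and Lemma 5(b) gives $p_{uj}\ge\delta_u$. Also $p_{sj}\ge0$: this is trivial if $x^*_{sj}=0$, and otherwise $p_{sj}\ge\delta_s>0$. Therefore
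$$\sum_{u\in R}\delta_u\le\eta_j-p_{sj}-p_{fj}\le\beta .$$
On link $k$, we have $p_{sk}<0$, and Lemma 5(b) with (4) yields
$$\eta_k=p_{sk}+p_{fk}+\sum_{u\in R}(\delta_u+h_{uk})\le\alpha+\beta-(n-1)V .$$
Thus $V+\eta_k\le V_{t-1}$, and $\eta_k>0$ because $y_k>y_k^*>0$. Under Assumption 2, (4) gives $\eta_k\ge V/\kappa$. Both claims follow.

**Case 3: $y_i<y_i^*$ and $y_k<y_k^*$.** Lemma 5 gives $h_{sk}\ge0$, and then $V\le h_{si}\le-e_{si}$. It also gives $h_{ui}\ge h_{si}\ge V$ for all $u\in G$. Since $\eta_i=p_{fi}+\sum_{u\in G}(\delta_u+h_{ui})$ is negative,
$$nV+|\eta_i|\le\beta-\sum_{u\in G}\delta_u .$$
We have $|\eta_i|>0$, and $|\eta_i|\ge V/\kappa$ under Assumption 2. As $n\le K$, both claims will follow from
$$\beta-\sum_{u\in G}\delta_u\le n\max(V_{t-1},V_{t-2}). \tag{5}$$
To prove (5), let $n_0$ be the number of members of $G$ that use, at $x$, some link with $y_j\ge y_j^*$.

*Case 3a: $n_0\ge1$.* Relabel the members of $G$ as $1,\dots,n$ from largest to smallest, and set $c_l=\beta-\sum_{v\le l}\delta_v$. By Lemma 1, there is a link $j$ with $y_j\ge y_j^*$ that is used by players $1,\dots,n_0$ and by no other member of $G$. Lemma 5(a) gives $p_{vj}\le\delta_v$ for $v\le n_0$, and clearly $p_{vj}\le0$ for $v>n_0$. Hence $0\le\eta_j\le\alpha+\sum_{v\le n_0}\delta_v$, that is,
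$$c_{n_0}\le V_{t-1}.$$

Now let $l>n_0$, and let $U$ be the set of links used by player $l$. On $U$ we have $y_j<y_j^*$, and so $\sigma_j>0$. Denote by $\langle\cdot\rangle$ the average over $U$ with weights proportional to $1/\sigma_j$.

For $v\ge l$, all the flow of $v$ lies in $U$. Then $\langle p_v\rangle$ is a positive multiple of $\lambda_v-x_v^*(U)$, so $\langle p_v\rangle\ge0$. In particular $\langle h_l\rangle\ge-\delta_l$. For $v<l$, Lemma 5(a) gives
$$\langle p_v\rangle\ge\delta_v+\langle h_l\rangle\ge\delta_v-\delta_l .$$
Adding these bounds and $\langle p_f\rangle\ge-\beta$, we obtain
$$0>\langle\eta\rangle\ge-c_{l-1}-(l-1)\delta_l .$$
Therefore $c_l=c_{l-1}-\delta_l\le\frac{l}{l-1}c_{l-1}$. It follows that $c_n\le nc_{n_0}/n_0\le nV_{t-1}$, which implies (5).

*Case 3b: $n_0=0$.* In this case we compare $x$ with the previous profile $x'=x^{t-1}$. At $x'$ the members of $G'=R\cup\{f\}$ are satisfied. Moreover $x_f'=x_f$ and $\operatorname{osc}p_s'=V_{t-2}$. Put $\bar\mu=\max_{u\in H}\mu_u^*$.

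Since $y\ne y^*$, some link $j_0$ has $y_{j_0}>y^*_{j_0}$. No member of $G$ uses it at $x$, so
$$x_{fj_0}>\sum_{u\in H}x^*_{uj_0}.$$
By Lemma 1, all members of the nonempty set $R$ use $j_0$ at $x'$. Hence $y'_{j_0}>y_{j_0}>y^*_{j_0}$. Thus $\mu_f'=g'_{fj_0}>g^*_{uj_0}\ge\mu^*_u$ for every $u\in H$, and Lemma 1 gives
$$\mu_u'>\bar\mu\quad\text{for all }u\in G'. \tag{6}$$

Because $y\ne y'$, the set $A=\{y>y'\}$ is nonempty. From $x'$ to $x$, no member of $R$ increases its flow on $A$, by Lemma 2(b), and $f$ does not move. So $x_{sj}>x'_{sj}$ for some $j\in A$. All members of $G$ then use $j$ at $x$, and $n_0=0$ forces $y_j'<y_j<y_j^*$. Reading the marginal costs on this link,
$$\sum_{u\in G}\mu_u\ge n\ell_j(y_j')+\ell_j'(y_j')\sum_{u\in G}x_{uj},$$
$$\sum_{u\in G'}\mu'_u\le n\ell_j(y_j')+\ell_j'(y_j')\sum_{u\in G'}x'_{uj}.$$
The inequality $y_j>y_j'$ says that $\sum_Gx_{uj}-\sum_{G'}x'_{uj}>x'_{sj}-x_{fj}$. Using (6) and $\ell_j'(y'_j)\le\sigma_j$, we get
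$$\sum_{u\in G}\mu_u\ge n\bar\mu-\sigma_j(x_{fj}-x'_{sj})^+ .$$
By (3),
$$\sigma_j(x_{fj}-x'_{sj})=p_{fj}-p'_{sj}+\sigma_j(x^*_{fj}-x^*_{sj})\le\alpha+V_{t-2}+\bar\mu-\mu_s^*,$$
and the last expression is nonnegative. Consequently
$$\sum_{u\in G}\mu_u\ge(n-1)\bar\mu+\mu_s^*-\alpha-V_{t-2}\ge\sum_{u\in G}\mu_u^*-\alpha-V_{t-2}.$$
The left side of (5) is thus at most $\alpha+\beta+V_{t-2}=V_{t-1}+V_{t-2}$. Since $n\ge2$, this proves (5). □

Let $T=E_{H\setminus\{a\}}\circ E_{H\setminus\{b\}}$ be the map formed by two alternating steps.

**Corollary 1.** *If $(z^i)_{i\in\mathbb Z}$ lies in $\mathcal X_0$ and $z^{i+1}=Tz^i$ for all $i$, then $z^0=E_Hz^0$.*

*Proof.* Consider all alternating sequences indexed by $\mathbb Z$ that agree with $z^0$ outside $H$. They share the same $x^*$. They form a compact set in the product topology, invariant under shifts by two. The supremum of $V_t$ over all these sequences and all $t$ is therefore attained. By Proposition 1 it is zero. Hence the frozen player always plays its strategy in $x^*$, and every term of every such sequence equals $x^*$. □

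## 4. CONVERGENCE OF BEST-RESPONSE DYNAMICS

For $m\ge1$ and a nonempty group $H$, define a word $W_m(H)$ recursively. If $H=\{u\}$, it is the single letter $u$. Otherwise, with $a<b$ the two smallest players of $H$, let
$$W_m(H)=\big(W_m(H\setminus\{b\})\;W_m(H\setminus\{a\})\big)^m ,$$
where the exponent denotes repetition. Put $W_m=W_m(\mathcal C)$. This word contains every player and has length $(2m)^{K-1}$. For three players,
$$W_m=\big((1\,2)^m(1\,3)^m\big)^m .$$

Our main result is the following.

**Theorem 1.** *Under Assumption 1, the best-response dynamics with order of play $W_1W_2W_3\cdots$ converge to $x^{\rm NE}$ from every initial profile in $\mathcal X$. The convergence is uniform in the initial profile.*

The theorem concerns the whole trajectory, including the profiles visited inside each word. To follow the order, a player needs only a step counter, the number $K$ and its own rank.

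### 4.1 Proof of the main result

We prove two statements by induction on $|H|$. Here $m$ runs through an arbitrary sequence tending to infinity.

**(A)** $W_m(H)\to E_H$ uniformly on $\mathcal X_0$.

**(B)** Let $x^m\in\mathcal X_0$ satisfy $\|x^m-E_Hx^m\|\to0$. Then the largest distance from $x^m$ to a profile visited while $W_m(H)$ is played from $x^m$ tends to zero.

Both hold for $|H|=1$, because $W_m(H)=E_H$. Let $|H|\ge2$ and set
$$T_m=W_m(H\setminus\{a\})\circ W_m(H\setminus\{b\}),$$
so that $W_m(H)=T_m^m$. By induction and uniform continuity, $T_m\to T$ uniformly on $\mathcal X_0$.

Let $x^m\in\mathcal X_0$ and let $k_m\ge0$ be integers. We claim that
$$\|T_m^{k_m}x^m-E_Hx^m\|\to0\quad\text{if }k_m\to\infty\text{ or }\|x^m-E_Hx^m\|\to0. \tag{7}$$
By passing to subsequences, we may assume that $x^m\to x$ and that $k_m$ either is constant or tends to infinity.

If $k_m=k$ is constant, the hypothesis gives $x=E_Hx$. Hence $T_m^kx^m\to T^kx=x$, as required.

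If $k_m\to\infty$, a diagonal extraction provides limits $z^i=\lim_mT_m^{k_m+i}x^m$ for all $i\in\mathbb Z$. These satisfy $z^{i+1}=Tz^i$, so $z^0=E_Hz^0$ by Corollary 1. Since $z^0$ agrees with $x$ outside $H$, we get $z^0=E_Hx$. This proves (7).

Taking $k_m=m$ in (7) gives (A).

For (B), we may again assume $x^m\to x=E_Hx$. For each $m$, choose any visited profile. It belongs either to a block $W_m(H\setminus\{b\})$ starting at some $T_m^{k_m}x^m$, or to the block $W_m(H\setminus\{a\})$ that follows it. By (7) and by (A) for $H\setminus\{b\}$, the starting points of both blocks tend to $x$. The profile $x$ is fixed by $E_{H\setminus\{a\}}$ and by $E_{H\setminus\{b\}}$. Statement (B) for these two groups shows that the chosen profiles tend to $x$. This completes the induction.

Finally, take $H=\mathcal C$, for which $E_H$ is constantly $x^{\rm NE}$. After $W_1$ the trajectory lies in $\mathcal X_0$. By (A), the profile at the end of $W_m$ tends to $x^{\rm NE}$, uniformly in the initial profile. By (B), so do all profiles visited during $W_{m+1}$. □

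### 4.2 Periodic and random orders

Under Assumption 2, the number of repetitions need not grow.

**Theorem 2.** *Under Assumptions 1 and 2, there is an integer $m_0=O\big(B^2\log^3(SB)\big)$, where $B=1+K\kappa$, such that for all $m\ge m_0$,*
$$\|W_mx-x^{\rm NE}\|\le\tfrac12\|x-x^{\rm NE}\|\qquad\text{for all }x\in\mathcal X_0 .$$
*The periodic order $W_mW_mW_m\cdots$ then converges geometrically to $x^{\rm NE}$ from every initial profile in $\mathcal X$.*

*Proof.* See Appendix A. □

The next result needs neither a ranking nor an agreed order. It applies, for instance, when the players revise their strategies at the rings of independent Poisson clocks.

**Corollary 2.** *Let Assumption 1 hold. Suppose that at each step, conditionally on the past, every player is selected with probability at least $\pi>0$. For every $\varepsilon>0$, the first time at which $\|x-x^{\rm NE}\|<\varepsilon$ has a geometric tail, uniformly in the initial profile. Almost surely this inequality holds infinitely often.*

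*Proof.* By Theorem 1, some finite word, of length $L$ say, maps all of $\mathcal X$ into this ball. Each successive block of $L$ steps spells that word with conditional probability at least $\pi^L$. □

The gain of a player from its best response is continuous on $\mathcal X_0$ and vanishes at $x^{\rm NE}$. Random best responses, stopped as soon as no player can gain more than $\varepsilon$, therefore terminate in finite expected time.

### 4.3 The round-robin order

Brun, Prabhu and Seregina [3, Conjecture 1] conjectured that the Jacobian matrices of a round $1\,2\cdots K$ have joint spectral radius less than one. This fails for M/M/1 delays, which correspond to $\phi(\rho)=1/(1-\rho)$ and unit holding costs in their model.

**Theorem 3.** *There is a game with three links and latencies $\ell_j(y)=1/(r_j-y)$ in which the map $1\,2\cdots K$ is smooth near $x^{\rm NE}$ and its Jacobian at $x^{\rm NE}$ has an eigenvalue of modulus greater than one. In particular, $x^{\rm NE}$ is unstable, in the sense of Lyapunov, for the round-robin dynamics.*

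*Proof.* See Appendix B. □

The game satisfies Assumption 2, so Theorem 2 provides another periodic order for which the same equilibrium attracts every trajectory geometrically.

**Remark.** Theorem 3 uses a large number of players, which we do not estimate, and it asserts instability rather than the existence of a cycle. Corollary 2 does not assert almost sure convergence of an unstopped random order. We also leave open whether the period in Theorem 2 can be made polynomial in $K$, and whether Theorem 1 extends to player-specific latencies.

## 5. REFERENCES

[1] E. Altman, T. Başar, T. Jiménez, and N. Shimkin. Routing into two parallel links: Game-theoretic distributed algorithms. *Journal of Parallel and Distributed Computing*, 61(9):1367–1381, 2001.

[2] U. Bhaskar and P. R. Lolakapuri. Equilibrium computation in atomic splittable routing games with convex cost functions. arXiv:1804.10044, 2018.

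[3] O. Brun, B. J. Prabhu, and T. Seregina. On the convergence of the best-response algorithm in routing games. In *ValueTools*, 2013.

[4] A. Ghosh. Continuous best-response dynamics in concave games. arXiv:2612.39751, 2026.

[5] D. Grosu and A. T. Chronopoulos. Noncooperative load balancing in distributed systems. *Journal of Parallel and Distributed Computing*, 65:1022–1034, 2005.

[6] T. Harks. Monotonicity, uniqueness and Frank–Wolfe dynamics in atomic splittable congestion games. arXiv:2607.17684, 2026.

[7] P.-L. Lions. On the Schwarz alternating method I. In *First International Symposium on Domain Decomposition Methods for Partial Differential Equations*, pages 1–42. SIAM, 1988.

[8] G. Mertzios. Fast convergence of routing games with splittable flows. In *TMFCS*, pages 28–33, 2009.

[9] I. Milchtaich. Congestion games with player-specific payoff functions. *Games and Economic Behavior*, 13:111–124, 1996.

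[10] A. Orda, R. Rom, and N. Shimkin. Competitive routing in multiuser communication networks. *IEEE/ACM Transactions on Networking*, 1:510–521, 1993.

[11] H. P. Young. The evolution of conventions. *Econometrica*, 61:57–84, 1993.

## APPENDIX

## A. PROOF OF THEOREM 2

Set
$$k=1+\lceil B\ln(4SB^4)\rceil,\qquad \varepsilon=\tfrac18(2B)^{-2k},\qquad m_0=k\,\lceil3+4k\log_2(2B)\rceil .$$
Let $m\ge m_0$. We show by induction on $|H|$ that
$$\|W_m(H)x-E_Hx\|\le\varepsilon\|x-E_Hx\|\qquad\text{for all }x\in\mathcal X_0. \tag{8}$$
The left side vanishes if $|H|=1$. Let $|H|\ge2$, fix the strategies outside $H$, and write $d(x)=\|x-x^*\|$ with $x^*=E_Hx$.

**Exact steps.** Consider the alternating sequence started at $x^0=x$. By (2), $d(x^t)\le B^td(x)$. Put $c=\max_j\sigma_j$ if $|H|\ge3$, and $c=1$ if $|H|=2$. Since $\max_j\sigma_j\le\kappa\min_j\sigma_j$,
$$\frac{c}{S\kappa}\,\|x^t_{s_t}-x^*_{s_t}\|\le V_t\le c\,\|x^t_{s_t}-x^*_{s_t}\| .$$
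Proposition 1 gives $V_{2k-1}\le(1-1/B)^{k-1}\max(V_1,V_2)$. The player $s_{2k-1}$ is the one frozen at step $2k$. Applying (2) to that step and using $\kappa\le B$, we obtain
$$d(T^kx)\le SB^4(1-1/B)^{k-1}d(x)\le\tfrac14d(x).$$

**Approximate steps.** Let $G$ be $H\setminus\{a\}$ or $H\setminus\{b\}$. By (2) we have $\|x-E_Gx\|\le2B\,d(x)$. The induction hypothesis then gives
$$\|W_m(G)x-E_Gx\|\le2B\varepsilon\,d(x),\qquad d(W_m(G)x)\le2B\,d(x).$$
Let $D_t$ be the distance between $x^t$ and the profile reached from $x$ after $t$ blocks of $W_m(H)$. Then $D_0=0$ and
$$D_t\le BD_{t-1}+\varepsilon(2B)^td(x).$$
Hence $D_t\le2\varepsilon(2B)^td(x)$. In particular $D_{2k}\le d(x)/4$, and so $d(T_m^kx)\le d(x)/2$.

The map $W_m(H)=T_m^m$ consists of $\lfloor m/k\rfloor$ such halvings followed by fewer than $2k$ blocks. Therefore
$$d(W_m(H)x)\le(2B)^{2k}\,2^{-\lfloor m/k\rfloor}d(x)\le\varepsilon\,d(x),$$
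which is (8). The case $H=\mathcal C$ gives the inequality of the theorem.

Every trajectory is in $\mathcal X_0$ after one period. By (2), a single best response multiplies the distance to $x^{\rm NE}$ by at most $B$. The whole trajectory thus converges geometrically. □

## B. PROOF OF THEOREM 3

**The game.** Let $\tau>0$ be a number chosen below, and let $N$ be a large integer. There are $N$ players with flow $(66,45,1)$, followed by $\lfloor\tau N\rfloor$ players with flow $(3,\frac54,0)$. The demands are the sums of these flows. Choose the capacities so that the residual capacities $\varrho_j=r_j-y_j$ are $(6,5,1)$.

The marginal costs $1/\varrho_j+x_{uj}/\varrho_j^2$ equal $(2,2,2)$ for the first class and $(\frac14,\frac14,1)$ for the second. This profile is therefore $x^{\rm NE}$. Near it, best responses keep the same supports and are smooth.

On its support, a satisfied player has $x_{uj}=\mu_u\varrho_j^2-\varrho_j$. Differentiating,
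$$dx_{uj}=\varrho_j^2\,d\mu_u-(2\mu_u\varrho_j-1)\,dy_j,$$
where $d\mu_u$ is determined by $\sum_jdx_{uj}=0$. Represent zero-sum vectors by their first two coordinates. Then $dx_u=-A^{(u)}dy$, where $A^{(u)}$ equals $A_1$ for the first class and $A_2$ for the second:
$$A_1=\frac1{31}\begin{pmatrix}353&-288\\-250&389\end{pmatrix},\qquad A_2=\theta\,\mathbf e\mathbf f^T,$$
$$\theta=\frac{104}{61},\qquad \mathbf e=\binom{1}{-1},\qquad \mathbf f=\frac1{52}\binom{25}{-27}.$$
We have $\mathbf f^T\mathbf e=1$. The eigenvalues of $A_1$ are $a_\pm=(371\pm\sqrt{72324})/31$, and $0<6a_-<a_+<7a_-$.

Let $\Pi_\pm$ be the spectral projections of $A_1$, and set $\gamma_\pm=\mathbf f^T\Pi_\pm\mathbf e$. Then $\gamma_++\gamma_-=1$ and
$$\gamma_+a_++\gamma_-a_-=\mathbf f^TA_1\mathbf e=\frac{371+6993/26}{31}>a_+,$$
because $6993^2-26^2\cdot72324=11025>0$. Hence $\gamma_-<0<\gamma_+$.

**Eigenvalues of a round.** Suppose that $\nu\notin\{0,1\}$ and $v_0,\dots,v_K\in\mathbb C^2$ satisfy
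$$v_{u-1}=\big(I+(1-\nu^{-1})A^{(u)}\big)v_u\quad(1\le u\le K),\qquad v_K=\nu v_0\ne0. \tag{9}$$
Put $\xi_u=-\nu^{-1}A^{(u)}v_u$. Summing (9) over $u$ gives $\sum_u\xi_u=v_0$.

Play the linearized round from the perturbation $(\xi_u)$. If the load perturbation before the move of $u$ is $v_{u-1}$, then the load perturbation $v$ after it solves
$$(I+A^{(u)})v=v_{u-1}-\xi_u=(I+A^{(u)})v_u .$$
The matrix $I+A^{(u)}$ is invertible, so $v=v_u$. The new perturbation of player $u$ is then $-A^{(u)}v_u=\nu\xi_u$. Thus $\nu$ is an eigenvalue of the Jacobian of the round.

Write $1-\nu^{-1}=z/N$. System (9) has a solution whenever $z$ is a nonzero root of
$$F_N(z)=\det\Big[(1-z/N)^{-1}(I+zA_1/N)^N(I+zA_2/N)^{\lfloor\tau N\rfloor}-I\Big].$$
As $N\to\infty$, these functions converge locally uniformly to
$$F(z)=\det\big(e^{zA_1}e^{\tau zA_2}-I\big).$$
Suppose that $F\not\equiv0$ and that $F$ has a root with positive real part. By Hurwitz's theorem, $F_N$ has roots $z_N$ converging to it. For large $N$ we then have $|1-z_N/N|<1$, that is, $|\nu|>1$. It remains to find such a root.

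**Choice of $\tau$.** We have $e^{\tau zA_2}=I+(e^{\tau\theta z}-1)\mathbf e\mathbf f^T$. For $\operatorname{Re}z\ne0$, the determinant formula for a rank-one update gives
$$F(z)=\tfrac12\det(e^{zA_1}-I)\,(e^{\tau\theta z}-1)\,\Phi(z),$$
$$\Phi(z)=\coth\frac{\tau\theta z}2+\gamma_+\coth\frac{a_+z}2+\gamma_-\coth\frac{a_-z}2 .$$
Since $\Phi(z)\to2$ as $z\to+\infty$, we have $F\not\equiv0$. Since $\Phi$ is odd, any root off the imaginary axis will do. With $z=2i\omega$, we therefore need a nonreal solution of
$$\cot(\tau\theta\omega)=\psi(\omega),\qquad \psi(\omega)=-\gamma_+\cot(a_+\omega)-\gamma_-\cot(a_-\omega). \tag{10}$$

The points $\omega_0=\pi/a_-$ and $\omega_1=7\pi/a_+$ are consecutive poles of $\psi$, with $\omega_0<\omega_1$. Because $\gamma_-<0<\gamma_+$, the function $\psi$ tends to $+\infty$ at both ends of $(\omega_0,\omega_1)$. Taking $\operatorname{arccot}$ with values in $(0,\pi)$, define
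$$\chi(\omega)=\frac{\operatorname{arccot}\psi(\omega)}{\theta\omega}.$$
This function is positive and real-analytic on $(\omega_0,\omega_1)$, and it tends to zero at both ends. It thus attains its maximum at an interior point $\bar\omega$.

By the open mapping theorem, the holomorphic extension of $\chi$ to a small disc around $\bar\omega$ takes a real value $\tau>\chi(\bar\omega)$ at some point $\omega$. This point is not real, since $\chi(\bar\omega)$ is the maximum on the real interval. By analytic continuation, $\tau$ and $\omega$ satisfy (10). With this $\tau$, every sufficiently large $N$ gives the required game. □
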